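# Scheduling Coflow DAGs within a Polylogarithmic Factor in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage job in a data center is a directed acyclic graph (DAG) of coflows, each of which may start only after its predecessors finish. We study preemptive scheduling of such jobs, with known demands, on a non-blocking $m\times m$ switch. For general DAGs, the published approximation ratios grow linearly with $m$ or with the size or depth of the DAG. We give randomized combinatorial algorithms for makespan and for total weighted completion time with release times. With high probability their ratio is $O(\log^5\mu\,\log(m\mu))$, where $\mu$ is the largest number of coflows in a job. Their expected running time, including writing out the schedule, is nearly linear in the number of flows and arcs. The running time is optimal up to polylogarithmic factors. By a known hardness result, the ratio is optimal up to its exponent unless NP has randomized quasi-polynomial-time algorithms. For jobs that are fully revealed on arrival, we also obtain a polylogarithmic competitive ratio for maximum flow time with speed $2+\varepsilon$, or with speed $1+\varepsilon$ if polynomial running time is allowed.

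## I. Introduction

Data-parallel applications alternate between computation and communication. The transfers of one communication stage form a *coflow* [2], which finishes when its last flow does. A job with several stages is a DAG of coflows, and the network scheduler must interleave these coflows without violating their dependencies.

Shafiee and Ghaderi [1] sought an algorithm for this problem that has a good approximation ratio and is cheap to run. Their delay-and-merge algorithm solves no linear program and has ratio $O(\mu\log m/\log\log m)$. They left its improvement open and identified an obstacle. The optimum of a single job can exceed both its largest port load and its critical path by a factor $\Omega(\sqrt\mu)$.

A natural way to strengthen these lower bounds is to compute the load that the predecessors of each coflow place on each port. This meets a second obstacle. Under the Strong Exponential Time Hypothesis, even approximating the largest such load takes almost quadratic time (Section VIII).

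We avoid both obstacles. Our algorithm examines loads only within groups of coflows that have almost the same successors. A group with a small load can be delayed as one piece. A group with a large load shows that most of its successors start much later in every schedule, so the algorithm can afford to separate them from the group. A small random sample of the groups suffices to make all these separations. After logarithmically many rounds, the DAG has been cut into light pieces, and every path crosses few of them. We do this at each time scale and give each piece a random delay.

### A. Related Work

For general DAGs, Tian et al. [3] gave an $O(m)$-approximation based on linear programming. After [1], Chen obtained ratio $O(\mu)$ [4] and then $O(\chi)$ [5], where $\chi$ is the largest number of coflows on a path. All these ratios can be polynomial in the input size. We know of no published polylogarithmic approximation for general DAGs with any polynomial running time.

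The problem contains unit-length *unique-machine precedence scheduling* (UMPS), in which every task of a DAG has a prescribed machine. Davies et al. [6] asked whether this problem has a polylogarithmic approximation, and conjectured that it is NP-hard within a polynomial factor. Guruswami, Ren and Tang [7] proved that, for some constant $c>0$, it has no polynomial-time $(\log N)^c$-approximation on inputs of size $N$ unless NP is contained in quasi-polynomial time. Polylogarithmic ratios are known for forests [8].

Cutting a DAG into light pieces also arises in scheduling with communication delays [9], [10]. The closest fast algorithm is that of Liu et al. [11], which runs in nearly linear time by estimating the number of predecessors of each task. It measures a single kind of load and may duplicate tasks. We have one kind of load per port and need a true partition.

Several of our tools come from earlier work:

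- Random delays go back to [12], [13]. Adding random shifts at many scales is in the spirit of Feige's bandwidth algorithm [14].
- Bounding a start time recursively by the load of predecessors appears in [15].
- Sampled reachability sets are due to Cohen [16], and [17] partitions a digraph by reachability to samples.
- The symmetry argument in Lemma 3 is of the kind used for Clarkson's algorithm [18].
- Sections VI and VII use standard doubling [19], exponential prices [20] and batching [21].

### B. Main Contributions

Let $N$ be the total number of coflows, flows and arcs, and put $\zeta=\log^5\mu\,\log(m\mu)$. The guarantees below hold with high probability.

1. We compute an $O(\zeta)$-approximation for makespan in expected time $\tilde O(N)$. For fixed $\varepsilon>0$, the makespan is at most $2+\varepsilon$ times the largest port load, plus $O(\zeta)$ times the largest optimum of a single job (Theorem 2).
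2. We obtain ratio $O(\zeta)$ and the same running time for total weighted completion time with release times (Theorem 3).
3. For jobs revealed fully on arrival and fixed $\varepsilon>0$, we obtain competitive ratio $O(\zeta)$ for maximum flow time with speed $2+\varepsilon$. Speed $1+\varepsilon$ suffices with polynomial running time (Theorem 4).
4. We deduce a nearly linear-time polylogarithmic approximation for unit-length UMPS. This refutes Conjecture 2 of [6] unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not optimized constants. For very shallow DAGs or very few servers, the bounds of [3]–[5] remain smaller.

## II. Model and Problem Statement

We use the model of [1].

*Network Model:* The switch has $m$ sender ports and $m$ receiver ports. Time is slotted, and each port handles at most one packet per slot.

*Job Model:* Job $j$ has a positive integer weight $w_j$, an integer release time $\rho_j\ge0$, and a DAG $G_j$ with at most $\mu$ coflows. A coflow is a nonempty set of flows, with at most one flow for each sender–receiver pair. A flow consists of a positive integer number of packets. We assume $m,\mu\ge2$.

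*Scheduling Constraints:* No packet is sent before its job is released. For an arc $u\to v$, all packets of $u$ must be sent before any packet of $v$. Flows may be interrupted.

*Optimization Objective:* Let $C_j$ be the completion time of job $j$. We consider the makespan $\max_jC_j$, the total weighted completion time $\sum_jw_jC_j$, and the maximum flow time $\max_j(C_j-\rho_j)$.

*Input and Output:* The input lists the coflows, flows and arcs. Unused ports are omitted, so $m=O(N)$. Our nearly linear-time algorithms output, for each flow, an arithmetic progression of slots in which it transmits. The notation $\tilde O$ hides factors polylogarithmic in $N$ and in the largest input integer.

## III. Definitions and Preliminaries

### A. Definitions

**Definition 1 (Load and aggregate size).** For a set $X$ of coflows, $d_i(X)$ is the number of its packets that use port $i$. Its *aggregate size* is $\|X\|=\max_i d_i(X)$. We write $D_v$, $\Delta_j$ and $\Delta$ for the aggregate sizes of coflow $v$, of job $j$, and of all jobs under consideration.

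**Definition 2 (Isolated optimum).** $\mathrm{OPT}_j$ is the optimal makespan of job $j$ when it is alone and available at time 0. The *critical path size* $T_j$ is the largest value of $\sum_vD_v$ over directed paths of $G_j$. Clearly $\mathrm{OPT}_j\ge\max\{\Delta_j,T_j\}$.

Throughout, $\lambda=\lceil c_0\ln\mu\rceil$ for a sufficiently large absolute constant $c_0$. If $Y$ is a sum of independent indicators, Markov's inequality applied to $e^{Y}$ and $e^{-Y}$ gives

$$\Pr[Y\ge2\mathbb EY+\lambda]\le e^{-\lambda},\qquad \Pr[Y\le\tfrac12\mathbb EY-\lambda]\le e^{-\lambda}.\tag{1}$$

We also use König's theorem: a bipartite multigraph of maximum degree $\gamma$ can be split into $\gamma$ matchings in polynomial time.

### B. Scheduling a Single Coflow

**Lemma 1.** *In time nearly linear in its number of flows, a coflow $v$ can be scheduled within $8D_v$ slots so that each flow occupies consecutive slots.*

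*Proof.* Round flow sizes up to powers of two, so that every port has load less than $2D_v$. Let $P$ be the power of two with $4D_v\le P<8D_v$. We place the flows in nonincreasing order of size, each in a dyadic subinterval of $[0,P)$.

For the current flow, define the occupancy of an interval as the number of its slots already used at the sender, plus the number used at the receiver. The occupancy of $[0,P)$ is less than its length. Any interval with this property has a half with this property, so we can descend to one whose length is the current flow size. All earlier intervals are at least this long. The occupancy is therefore a multiple of the length, hence zero, and we place the flow there.

A binary trie of counts at each port supports this with $O(\log P)$ operations per flow. ∎

## IV. Partitioning a General DAG Job

Fix a job $j$ with DAG $G=(V,E)$ and an integer scale $s\ge1$. We want parts of aggregate size $O(s)$ such that no path changes parts much more than $\mathrm{OPT}_j/s$ times.

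### A. SRA (Sketch-and-Raise Algorithm)

SRA maintains an ordered partition of $V$ into *cells*, with no arc from a later cell to an earlier one. An arc is *internal* if its ends share a cell. Let $R(v)$ be the set of arcs on paths that start at $v$ and use only internal arcs. A coflow is *settled* once it has been placed in an output part.

Each round has a parameter $z$ and is meant to start with the invariant

$$|R(v)|\le z\quad\text{for every unsettled }v.\tag{2}$$

A *sketch* of a cell $\Gamma$ samples each arc of its internal arc set $E_\Gamma$ independently with probability $p=\min\{1,64\lambda/z\}$. The *signature* of $v\in\Gamma$ is the set of sampled arcs in $R(v)$. It is replaced by the symbol $\top$ if it has at least $129\lambda$ elements. One pass in reverse topological order computes all signatures, with $O(\lambda)$ work per coflow and arc.

The sketch divides the cell into ordered *layers*. The coflows with signature $\top$ come first, followed by those with signature size $129\lambda-1,\dots,0$. Signatures only shrink along internal arcs. Hence no internal arc goes to an earlier layer, and an arc within a layer joins equal signatures.

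Each round also computes an integer *level* $h(v)$ for every coflow. We will show that, with high probability, $v$ cannot start before time $s\,h(v)$.

> **Algorithm 1: SRA at scale $s$**
>
> Start with one cell and with all coflows unsettled. Let $z_0$ be the least power of two that is at least $\max\{|E|,1\}$. For $z=z_0,z_0/2,\dots,1$, perform the following round.
>
> 1. Set $h(v)=0$ for all $v$.
> 2. Visit the cells in order. For each cell, draw a sketch, which fixes its signatures and layers for this round. For each layer in order:
>    - (a) Visit its coflows in topological order. Raise $h(v)$ to at least $h(u)$ for every arc $u\to v$ of $G$.
>    - (b) Divide its unsettled coflows into *groups* with equal signature and equal level. Each group $Q$ with $\|Q\|<4s$ becomes an output part. The other groups are *heavy*.
>    - (c) Run Algorithm 2 on the heavy groups.
> 3. Split every cell according to $h$, ordering its pieces by increasing level.
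>
> Finally, output each unsettled coflow as a singleton part.

Consider a heavy group $Q$, with common level $h(Q)$. Choose a representative $v_Q\in Q$ and a port $i$ with $d_i(Q)\ge4s$. Draw $8\lambda$ independent *witnesses* from $Q$, with probabilities proportional to load on $i$.

Let $Z(Q)$ be the set of arcs that belong to $R(w)$ for at least half of the witnesses $w$ and whose heads lie in later layers. To *apply* $Q$ is to compute $Z(Q)$, by one graph search per witness, and raise the levels of these heads to at least $h(Q)+1$.

Applying every heavy group could take quadratic time, because their sets $Z(Q)$ may overlap. We instead apply a random sample of them and track the *residuals*

$$\mathrm{res}(Q)=\big|\{e\in R(v_Q):h(\mathrm{head}(e))\le h(Q)\}\big|.$$

> **Algorithm 2: Raising levels after one layer of cell $\Gamma$**
>
> Draw the witnesses of every heavy group, and declare these groups active. Repeat the following $\lambda$ times, stopping early if no group is active.
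>
> 1. Draw $M=\lceil192|E_\Gamma|/z\rceil$ active groups uniformly and independently, and apply them.
> 2. Draw a fresh sketch of $\Gamma$, used only for this test. Deactivate $Q$ if at most $pz/6$ of the arcs counted by $\mathrm{res}(Q)$ are sampled.

The test reads only the new signature of $v_Q$. If an unsettled coflow ever receives signature $\top$, or a search meets more than $z$ arcs, SRA aborts and outputs all singletons.

### B. Performance Guarantee of SRA

**Theorem 1.** *SRA runs in time nearly linear in the size of the job. Every output part is a singleton or has aggregate size less than $4s$. With probability at least $1-1/(2\lambda)$, every directed path has at most*

$$130\lambda^3(1+\mathrm{OPT}_j/s)$$

*arcs whose ends lie in different parts.*

The proof is in Section IX-A.

## V. Makespan Minimization for Multiple General DAG Jobs

### A. H-DMA (Hierarchical Delay-and-Merge Algorithm)

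H-DMA first prepares each job without looking at the others.

> **Algorithm 3: Preparing job $j$**
>
> 1. Put $s_k=2^k\lceil\Delta_j/\mu\rceil$ and $r_k=16\lambda s_k$. Let $K$ be the largest index with $s_K\le\Delta_j$.
> 2. Let $\Pi_{K+1}$ have the whole job as its only part. For $k=K,\dots,1$, let $\Pi_k$ be the common refinement of $\Pi_{k+1}$ and the output of SRA at scale $s_k$. Let $\Pi_0$ consist of singletons.
> 3. Set $a(v)=0$ if $v$ has no predecessor. Otherwise, in topological order, set
> $$a(v)=\max_{u\to v}\Big(a(u)+8D_u+\sum_{k:\ \Pi_k\text{ separates }u,v}r_k\Big).\tag{3}$$
> 4. Define the *span* $A_j=\max_v(a(v)+8D_v)+\sum_{k=0}^Kr_k$.

We run Algorithm 3 independently $\lceil2\log_2N\rceil$ times for each job and keep the outcome with the smallest span.

H-DMA then builds a *virtual schedule*, which respects dependencies but may use a port several times in one slot. Its last step makes this schedule feasible. Given $\varepsilon\in(0,1]$, let $\eta\le1/2$ be a sufficiently small constant multiple of $\varepsilon$.

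> **Algorithm 4: Merging prepared jobs**
>
> 1. Let $A=\max_jA_j$. Greedily collect the jobs having at most $A$ packets into *bundles* of at most $2A$ packets, all but at most one having more than $A$. An *item* is a bundle or an unbundled job.
> 2. Schedule each bundle one packet at a time. For $k=1,2,\dots$, send the $k$-th coflows, in topological order, of its jobs. Packets with the same $k$ and the same ports are sent consecutively and treated as one flow.
> 3. Let $F$ be the resulting number of flows over all items. Put
> $$\gamma_0=\frac{\ln(4F)}{\eta^2},\qquad r=\Big\lceil\frac\Delta{\gamma_0}\Big\rceil,\qquad \gamma=\Big\lceil\frac{\eta+\eta e^\eta\gamma_0+\eta^2\gamma_0}{\ln(1+\eta)}\Big\rceil.$$
> 4. Draw independent uniform delays, from $\{0,\dots,r-1\}$ for each item and from $\{0,\dots,r_k-1\}$ for each part of $\Pi_k$, $0\le k\le K$, in each unbundled job. Shift each bundle by its delay. For each other coflow $v$, shift its Lemma 1 schedule by $a(v)$ plus the delays of its job and of all parts containing it.
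> 5. If some port has more than $\gamma$ flows in some virtual slot, repeat Step 4.
> 6. In order of starting slot, give each flow a color in $\{0,\dots,2\gamma-1\}$ not used by an overlapping flow at either of its ports. A flow of color $x$ sends its packet of virtual slot $t$ in real slot $2\gamma t+x$.

### B. Performance Guarantee of H-DMA

**Theorem 2.** *Suppose all jobs are available at time 0, and let $\varepsilon\in(0,1]$. H-DMA returns a feasible schedule in expected time $\tilde O(N/\varepsilon^2)$. With probability at least $1-1/N$, its makespan is at most*

$$(2+\varepsilon)\Delta+O\big(\varepsilon^{-2}\log^5\mu\,\log(m\mu/\varepsilon)\big)\max_j\mathrm{OPT}_j.$$

*With expected polynomial running time, $2+\varepsilon$ can be replaced by $1+\varepsilon$.*

Both $\Delta$ and $\max_j\mathrm{OPT}_j$ are lower bounds on the optimum, so $\varepsilon=1$ gives ratio $O(\zeta)$. With release times, waiting for the last release adds one to the ratio. The proof is in Section IX-B.

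## VI. Total Weighted Completion Time Minimization

### A. Grouping Jobs

As in [1], we form batches on a geometric time scale. We select them by port prices, which takes one pass over the input per batch.

> **Algorithm 5: G-HDM (Grouping followed by H-DMA)**
>
> Prepare all jobs as in Section V, and put $\alpha=8400\lambda^5$. For $L=1,2,4,\dots$, until no job remains:
>
> 1. Call a remaining job *eligible* if $\rho_j\le L$, $\Delta_j\le L$ and $A_j\le\alpha L$. Let $W$ be the total eligible weight. If $W=0$, go to the next $L$.
> 2. Put $U=24L$ and $y(u)=\frac{W}{2mU}\,2^{\lfloor u/U\rfloor}$. Set $u_i=0$ for every port.
> 3. Scan the eligible jobs. Accept $j$ if $\sum_i y(u_i)d_i(G_j)\le w_j$, and in that case add $d_i(G_j)$ to each $u_i$.
> 4. Merge the accepted jobs by Algorithm 4 with $\varepsilon=1$. Start this batch at time $L$ or when the previous batch ends, whichever is later.

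### B. Performance Guarantee of G-HDM

**Theorem 3.** *G-HDM returns a feasible schedule in expected time $\tilde O(N)$. With probability at least $1-1/N$, its total weighted completion time is $O(\zeta)$ times the optimum, for arbitrary release times.*

The proof is in Section IX-C.

## VII. Online Arrivals

The online experiments of [1] measure each job from its arrival. The additive form of Theorem 2 gives a guarantee for the largest such flow time.

Suppose that a job's DAG and demands are revealed at its release. For $\delta\in(0,1)$, prepare the $j$-th arrival with $\lceil\log_2(2j^2/\delta)\rceil$ repetitions. Its own number of coflows, or 2 if that is larger, can be used in place of $\mu$. Whenever no batch is running and jobs are waiting, merge all waiting jobs into a batch by Algorithm 4 with accuracy $\varepsilon/2$. A switch of *speed* $\nu$ executes $\nu$ slots per unit of time.

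**Theorem 4.** *Let $\varepsilon\in(0,1]$ and fix the input sequence. At speed $2+\varepsilon$, with probability at least $1-\delta$, this algorithm has maximum flow time at most*

$$O\big(\varepsilon^{-3}\log^5\mu\,\log(m\mu/\varepsilon)\big)$$

*times the offline optimum at unit speed. Its expected total running time is $\tilde O(N)$ for fixed $\varepsilon$ and $\delta$. With expected polynomial running time, speed $1+\varepsilon$ suffices.*

The proof is in Section IX-D.

## VIII. Discussion on Approximation Results

*Unique machines.* Represent a unit task on machine $i$ by a coflow with one packet from sender $i$ to receiver $i$. The feasible schedules of the two problems coincide, so Theorem 2 has the following consequence.

**Corollary 1.** *Unit-length UMPS with $n$ tasks and arc set $E$ has a randomized $O(\log^6n)$-approximation with expected running time $\tilde O(n+|E|)$.*

The same representation transfers the hardness result of [7] to both of our offline objectives, since they agree on one job of unit weight.

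*Load and critical path.* The $\Omega(\sqrt\mu)$ gap of [1] is tight, because $\mathrm{OPT}_j\le2\sqrt{\mu\Delta_jT_j}$. To see this, call $v$ large if $D_v>\theta=\sqrt{\Delta_jT_j/\mu}$. Rank each coflow by the largest number of large coflows on a path ending at it. For each rank in turn, schedule its large coflows together and then its other coflows one at a time, in topological order. By König's theorem this takes at most $\Delta_jT_j/\theta+\mu\theta$ slots.

*Why predecessor loads are not computed.* Let $\mathcal A,\mathcal B$ be sets of $n$ vectors in $\{0,1\}^d$, with $d=n^{o(1)}$. Under the Strong Exponential Time Hypothesis, approximating their maximum inner product within a polylogarithmic factor requires $n^{2-o(1)}$ time [22].

Create a coflow for each coordinate $k$ used by $\mathcal B$, with one packet from sender $b$ to receiver $b$ for each $b\in\mathcal B$ with $b_k=1$. For each $a\in\mathcal A$, add a one-packet coflow preceded by the coordinates with $a_k=1$. The instance has size $n^{1+o(1)}$, and the predecessors of $a$ place load $\langle a,b\rangle$ on sender $b$. Thus the hypothesis rules out estimating all predecessor loads in nearly linear time.

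## IX. Proofs of Main Results

### A. Proofs Related to SRA

Consider a round that starts with invariant (2). We use three properties of its random choices.

**(P1)** In the sketch that defines the layers of a cell, no unsettled coflow has signature $\top$. Moreover, for all $u,v$ in the cell, if $R(v)\setminus R(u)$ contains no sampled arc, then $|R(v)\setminus R(u)|<z/64$.

**(P2)** For every heavy group $Q$ and every $e\in Z(Q)$, the members $q\in Q$ with $e\in R(q)$ carry at least a quarter of the load of $Q$ on its chosen port.

**(P3)** In each test, no unsettled coflow has signature $\top$. An active group is deactivated if its residual is at most $z/16$, and stays active if its residual exceeds $7z/16$.

Conditioned on all earlier choices, each individual requirement fails with probability at most $e^{-\lambda}$:

- An unsettled coflow has expected signature size at most $64\lambda$, so (1) applies.
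- A fixed set of at least $z/64$ arcs is missed with probability at most $(1-p)^{z/64}\le e^{-\lambda}$.
- If the members reaching $e$ carry less than a quarter of the load, Hoeffding's inequality bounds the probability that they supply half of the $8\lambda$ witnesses by $e^{-\lambda}$.
- A test is exact if $p=1$. Otherwise its threshold is $32\lambda/3$. The mean count is at most $4\lambda$ in the first case of (P3) and exceeds $28\lambda$ in the second, so (1) applies.

Under (2) and these properties, SRA does not abort.

**Lemma 2.** *Under (P1), every heavy group satisfies $|R(v_Q)\setminus Z(Q)|<3z/64$.*

*Proof.* Each witness $w$ has the same signature as $v_Q$, so $|R(v_Q)\setminus R(w)|<z/64$. By averaging, fewer than $2z/64$ arcs of $R(v_Q)$ are missed by more than half of the witnesses.

It remains to count the arcs of $R(v_Q)$ whose heads lie in the current layer. Starting at $v_Q$, follow arcs within this layer for as long as possible, and let $u$ be the last coflow reached. Then $u$ has the signature of $v_Q$. No arc of $R(u)$ has its head in the layer, since a path that leaves the layer cannot return. The arcs in question therefore lie in $R(v_Q)\setminus R(u)$, which has fewer than $z/64$ elements. ∎

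**Lemma 3.** *The probability that (P1)–(P3) hold and some call of Algorithm 2 in the round ends with an active group is at most $\mu3^{-\lambda}$.*

*Proof.* Condition on everything before one iteration. This fixes the active groups, their levels and their sets $Z(Q)$. Say that $Q$ *beats* a list of groups on arc $e$ if $e\in Z(Q)$ and every listed $Q'$ with $e\in Z(Q')$ has $h(Q')<h(Q)$.

Suppose that $Q$ stays active and none of the properties has failed. Then $\mathrm{res}(Q)>z/16$. By Lemma 2, more than $z/64$ arcs of $Z(Q)$ still have heads of level at most $h(Q)$. On each of these arcs $Q$ beats the list just applied, since otherwise the head would have been raised above $h(Q)$.

Now consider $M+1$ independent uniform draws from the active groups. On any arc, at most one draw beats all the others. Hence at most $64|E_\Gamma|/z$ draws beat the others on more than $z/64$ arcs. By symmetry, the last draw does so with probability at most

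$$\frac{64|E_\Gamma|}{z(M+1)}<\frac13.$$

Count the number of active groups as zero once a property has failed. Each iteration then multiplies its expectation by at most $1/3$. The round has at most $\mu$ groups in total, and Markov's inequality finishes the proof. ∎

Algorithm 2 changes levels only in later layers of the current cell. A level is therefore final once Step 2(a) of Algorithm 1 has processed it, and final levels are nondecreasing along every arc. In particular, Step 3 produces a valid ordering of cells.

**Lemma 4.** *If (P1) and (P3) hold and all heavy groups are deactivated, then every unsettled coflow has $|R(v)|<z/2$ after the round.*

*Proof.* Such a coflow $v$ belongs to a heavy group $Q$. When $Q$ was deactivated, its residual was at most $7z/16$. The residual cannot increase afterwards.

Every arc in the new $R(v)$ belongs to the old $R(v)$ and has a head of level $h(Q)$. It is either counted by $\mathrm{res}(Q)$ or lies in the old set $R(v)\setminus R(v_Q)$. There are fewer than $7z/16+z/64<z/2$ such arcs. ∎

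**Lemma 5.** *Under (P2), every level in the round is at most $H=\lfloor\mathrm{OPT}_j/s\rfloor$.*

*Proof.* Let $t(v)$ be the starting time of $v$ in an optimal schedule of the job alone. We show that $s\,h(v)\le t(v)$ holds throughout the round. This is true initially, and Step 2(a) preserves it because $t$ increases along arcs.

Suppose that applying $Q$ raises the head $x$ of an arc $e\in Z(Q)$. By (P2), the members $q$ with $e\in R(q)$ have at least $s$ packets on one port. All these members precede $x$, and none starts before $s\,h(Q)$. Hence $t(x)\ge s\,h(Q)+s$, as required. ∎

*Proof of Theorem 1.* The bound on the parts holds by construction.

There are at most $2\log_2\mu+1\le\lambda$ rounds, each with $O(\lambda^2\mu^3)$ individual requirements. Invariant (2) holds initially, and Lemma 4 carries it forward. By Lemma 3 and a union bound, the hypotheses of Lemmas 4 and 5 hold in all rounds except with probability $O(\lambda^3\mu^3e^{-\lambda})\le1/(2\lambda)$. Assume that they hold. After the round with $z=1$, every unsettled coflow has $R(v)=\varnothing$.

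Fix a directed path. In each round, its level changes at most $H$ times. It therefore meets at most $1+\lambda H$ cells at any time, each in a contiguous subpath. Within a cell, it changes layers at most $129\lambda$ times.

Call an arc *broken* if, in some round, its ends receive different levels or lie in different layers of one cell. The number of broken arcs on the path is at most

$$\lambda\big(H+129\lambda(1+\lambda H)\big)\le130\lambda^3(1+H).$$

An unbroken arc $u\to v$ stays internal to the end. Thus $R(u)\ne\varnothing$ at the end, and $u$ was settled in some round. In the first round that settles either endpoint, both have the same cell, signature and level. They are in the same group, and so in the same output part. Only broken arcs join different parts.

For the running time, a cell $\Gamma$ has $O(\lambda)$ layers, each with at most $\lambda$ iterations of Algorithm 2. An iteration computes one sketch, performs at most $|\Gamma|$ tests, and makes $8\lambda M$ searches. Each search costs $O(1+\min\{z,|E_\Gamma|\})$, so an iteration costs $\tilde O(|\Gamma|+|E_\Gamma|)$. Propagating levels, forming groups, summing their loads and drawing witnesses take nearly linear time per round. Summing over cells and rounds proves the bound. ∎

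### B. Proofs Related to H-DMA

**Lemma 6.** *One run of Algorithm 3 takes nearly linear time and gives $A_j\le\alpha\,\mathrm{OPT}_j$, where $\alpha=8400\lambda^5$, with probability at least $1/2$.*

*Proof.* We have $K+1\le\log_2\mu+1\le\lambda$. The time bound follows from Theorem 1, and all calls of SRA succeed with probability at least $1/2$. Assume that they do.

Since $s_k\le\mathrm{OPT}_j$ for $1\le k\le K$, the number of arcs of any path separated by $\Pi_k$ is at most

$$\sum_{k'=k}^{K}260\lambda^3\,\mathrm{OPT}_j/s_{k'}\le520\lambda^3\,\mathrm{OPT}_j/s_k.$$

These arcs contribute at most $8320\lambda^4\mathrm{OPT}_j$ to (3) for each $k$.

A path has at most $\min\{\mu,\mathrm{OPT}_j\}$ arcs, so $\Pi_0$ contributes at most $32\lambda\,\mathrm{OPT}_j$. The terms $8D_v$ contribute at most $8T_j$, and $\sum_kr_k\le32\lambda\Delta_j$. Adding these bounds proves the lemma. ∎

Arrange the delays of Algorithm 4 in a tree. The children of the root are the items. An unbundled job is the node of $\Pi_{K+1}$, and the children of a part of $\Pi_k$ are its subparts in $\Pi_{k-1}$. Parts with different indices $k$ are distinct nodes. The leaves are bundles and single coflows.

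**Lemma 7.** *For any prepared jobs, Step 5 of Algorithm 4 accepts with probability at least $1/2$.*

*Proof.* Fix a port $i$. For a node $P$, let $X_P(t)$ be the number of its flows using $i$ in slot $t$, when we count the offsets $a(v)$ and only the delays of proper descendants of $P$. Define

$$\Psi(P)=\sum_{t\in\mathbb Z}\mathbb E\big[(1+\eta)^{X_P(t)}-1\big].$$

A leaf uses the port at most once per slot, so it has $\Psi(P)=\eta\,d_i(P)$.

Suppose the children $P'$ of $P$ have delays $\delta_{P'}$, each uniform on $r'$ values. Put

$$\phi_P(t)=\sum_{P'}\mathbb E\big[(1+\eta)^{X_{P'}(t-\delta_{P'})}-1\big].$$

Uniformity of the delays and independence of the subtrees give

$$\phi_P(t)\le\frac1{r'}\sum_{P'}\Psi(P'),\qquad\sum_t\phi_P(t)=\sum_{P'}\Psi(P'),\qquad\mathbb E(1+\eta)^{X_P(t)}\le e^{\phi_P(t)}.\tag{4}$$

We claim that every $P\in\Pi_k$ satisfies

$$\Psi(P)\le(1+\eta/\lambda)^k\,\eta\,d_i(P)\le e^\eta\eta\,d_i(P).\tag{5}$$

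The second inequality holds because $k\le\lambda$. We prove the first by induction on $k$. A singleton part has one child and the same value of $\Psi$ as that child. Any other part has $d_i(P)<4s_k=8s_{k-1}$. This includes the whole job, since $\Delta_j<s_{K+1}$. As $e^\eta\le2$, the induction hypothesis and (4) give

$$\phi_P(t)\le\frac{2\eta\cdot8s_{k-1}}{16\lambda s_{k-1}}=\frac\eta\lambda.\tag{6}$$

Summing $e^{\phi}-1\le(1+\phi)\phi$ over $t$ proves (5). At the root, (4) and (5) give $\phi(t)\le e^\eta\eta\Delta/r\le e^\eta\eta\gamma_0$.

Now fix a flow using port $i$, and condition on the delays along the tree path to its leaf. This fixes its first slot. Let $Y$ count the other flows using $i$ in that slot. None belongs to the same leaf. They all lie in subtrees hanging off the path, whose delays are still independent and uniform.

Apply the product bound in (4) to these subtrees. Singleton parts on the path have no such subtrees. The other parts, at most $\lambda$ in number, satisfy (6). Hence

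$$\mathbb E(1+\eta)^Y\le\exp(\eta+\eta e^\eta\gamma_0).$$

By Markov's inequality, $\Pr[Y\ge\gamma]\le e^{-\eta^2\gamma_0}=1/(4F)$. The number of flows at a port is largest at the first slot of some flow. A union bound over the $2F$ pairs of a flow and one of its ports completes the proof. ∎

**Lemma 8.** *Algorithm 4 returns a feasible schedule of length at most*

$$(2+\varepsilon)\Delta+O\big(\varepsilon^{-2}\log(m\mu/\varepsilon)\big)A$$

*in expected time $\tilde O(N'/\varepsilon^2)$, where $N'$ is the input size of the merged jobs. In expected polynomial time, $2+\varepsilon$ can be replaced by $1+\varepsilon$.*

*Proof.* Bundles respect dependencies by construction. For an arc $u\to v$ of another job, the delays of common parts cancel. If $\Pi_k$ separates $u$ and $v$, their two delays at index $k$ differ by less than $r_k$. By (3), $v$ starts at least $8D_u$ slots after $u$ starts, so the dependency holds.

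In Step 6, a flow overlaps at most $2\gamma-2$ previously colored flows at its ports, so a color is available. Each real slot is a matching, and the order of virtual slots is preserved. An original flow inside a bundle receives a consecutive portion of the progression of its combined flow.

The virtual schedule has length at most $r+2A\le\Delta/\gamma_0+3A$. Since $\gamma_0\ge\eta^{-2}$, we have $\gamma=(1+O(\eta))\gamma_0$. The real length is therefore at most $(2+O(\eta))\Delta+O(\gamma_0A)$.

There are at most $m\Delta$ packets, and hence at most $1+m\Delta/A$ items. Each item has at most $\mu m^2$ flows. Using $\ln(1+x)\le\ln(\eta^{-3})+\eta^3x$, we obtain

$$\gamma_0A\le\frac A{\eta^2}\ln\big(4\mu m^3(1+\Delta/A)\big)\le\frac A{\eta^2}\ln\frac{4\mu m^3}{\eta^3}+\eta\Delta.$$

This proves the length bound.

By Lemma 7, Step 4 is run at most twice in expectation. Step 5 sorts the interval endpoints, and Step 6 spends $O(\gamma)$ operations per flow. This gives the running time.

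For the last statement, replace Step 6 by splitting each virtual slot into $\gamma$ matchings. The multigraph changes at most $2F$ times, so König's theorem is applied at most $2F$ times. ∎

*Proof of Theorem 2.* By Lemma 6, the retained span of a job exceeds $\alpha\,\mathrm{OPT}_j$ with probability at most $N^{-2}$. With probability at least $1-1/N$, therefore,

$$A_j\le\alpha\,\mathrm{OPT}_j\quad\text{for all }j.\tag{7}$$

The theorem now follows from Lemma 8. ∎

### C. Proofs Related to G-HDM

**Lemma 9.** *The batch chosen for $L$ has aggregate size $O(L\log m)$. In any set of eligible jobs with aggregate size at most $L$, the rejected jobs have total weight at most $W/8$.*

*Proof.* Regard $y(u_i)d_i(G_j)$ as a payment by an accepted job to port $i$. The payments total at most $W$. An eligible job adds at most $U$ to any $u_i$, so the price at most doubles over its packets. For the final value of $u_i$, port $i$ has thus received at least

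$$\frac12\sum_{x=0}^{u_i-1}y(x)\ge\frac U2\big(y(u_i)-y(0)\big).$$

Summing over the $2m$ ports gives $U\sum_iy(u_i)\le3W$. Hence $2^{\lfloor u_i/U\rfloor}\le6m$, which proves the first claim.

Prices never fall, so the weight of a rejected job is less than its cost at the final prices. For a set of aggregate size at most $L$, these costs total at most $L\sum_iy(u_i)\le W/8$. ∎

*Proof of Theorem 3.* Once $L$ exceeds all release times, all spans and the total number of packets, Lemma 9 applies to all remaining jobs. Their weight then falls by a factor of eight per batch. Weights are integers and spans are polynomially bounded in the input numbers and $N$, so there are logarithmically many batches. The running time follows from Lemmas 6 and 8.

Assume (7), and fix an optimal schedule with completion times $C_j^*$ and cost $\mathrm{OPT}$. Let $W_k$ be the weight not yet accepted when $L=2^k$ is reached. Let $W_k^*$ be the weight of the jobs with $C_j^*>2^k$.

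The remaining jobs with $C_j^*\le2^k$ are eligible and have aggregate size at most $2^k$. By Lemma 9,

$$W_{k+1}\le W_k^*+W_k/8.$$

Also $W_0\le\mathrm{OPT}$ and $\sum_k2^kW_k^*\le2\,\mathrm{OPT}$. Multiplying the recurrence by $2^{k+1}$ and summing gives $\sum_k2^kW_k\le\frac{20}3\mathrm{OPT}$.

By Lemmas 8 and 9, batch $k$ has length $O(\zeta2^k)$, so it ends by time $O(\zeta2^k)$. Its weight is at most $W_k$. The total cost is therefore $O(\zeta)\,\mathrm{OPT}$. ∎

### D. Proof for Online Arrivals

*Proof of Theorem 4.* Lemma 6 and a union bound give (7) except with probability $\sum_j\delta/(2j^2)<\delta$. The proof of Lemma 7 is unchanged when each job has its own value of $\lambda$.

Let $\Phi$ be the optimal maximum flow time at unit speed. Then $\mathrm{OPT}_j\le\Phi$ for all $j$. Jobs released in an interval of length $x$ have aggregate size at most $x+\Phi$.

Let $x_k$ be the duration of batch $k$, with $x_0=0$. The jobs of batch $k+1$ arrive either during batch $k$ or at one instant when no batch is running. Lemma 8 gives, for some $B=O(\varepsilon^{-2}\log^5\mu\,\log(m\mu/\varepsilon))$ with $B\ge1$,

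$$x_{k+1}\le\frac{2+\varepsilon/2}{2+\varepsilon}(x_k+\Phi)+B\Phi\le(1-\varepsilon/6)x_k+2B\Phi.$$

Hence $x_k\le12B\Phi/\varepsilon$ for all $k$. A job waits for at most one batch and finishes in the next, which proves the ratio. Each job is prepared once and merged in one batch, which gives the running time.

For the polynomial-time variant, the fraction becomes $(1+\varepsilon/2)/(1+\varepsilon)$, and the same recurrence holds. ∎

## X. Conclusion

Coflows with arbitrary dependency DAGs can be scheduled within a polylogarithmic factor of optimal, for makespan and for total weighted completion time, in expected time close to that needed to read the input. The main tool is a DAG partition that controls the load on every port without computing predecessor loads.

Three logarithmic factors in the ratio come from this partition, and three from the delays. It remains open how many are necessary in nearly linear time, and whether the partition can be found deterministically in that time. The practical performance of the algorithms has not been evaluated.
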